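# How Much Can Automatic Anomaly Grouping Gain? Sharp Worst-Case Risk and a Factor-of-Three Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic anomaly grouping (AAG) penalty learns a spatial partition of a hyperspectral image under a budget on the number of jumps of a latent map. This paper determines how much the learned partition can reduce the worst-case squared error of the pixelwise $\ell_{2,1}$ penalty in Gaussian noise. We consider sparse anomalies with arbitrary spectra whose support has no more area and perimeter than a family of $\ell\times\ell$ squares. First, the budget must cover the area of the anomalies, and not only their perimeter. Second, for any number of bands, no fixed tuning gains more than a factor of three asymptotically. When the number of bands is small relative to the logarithmic sparsity level, the optimal gain is exactly $3-4\sqrt\ell/(\ell+1)$. Finally, in the same regime, replacing the budget by a price per jump raises the gain to $\ell$, which no estimator can exceed.

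**Index Terms.** Hyperspectral anomaly detection, automatic anomaly grouping, group sparsity, unknown partition, minimax risk.

## I. Introduction

Anomalous targets in hyperspectral images usually cover several adjacent pixels. The $\ell_{2,1}$ penalty used in many low-rank detectors ignores this adjacency. Yu, Dai and Zhang [1] therefore introduced the AAG penalty, which minimizes a group norm over all spatial partitions with at most $\alpha_1$ vertical and $\alpha_2$ horizontal jumps. They identified the penalty at zero and infinite budgets, and reported good detection results in between.

Related theory falls into three groups. For prescribed groups, the benefit of the group lasso is quantified in [2], [3], and sharp worst-case risks of thresholding rules are given in [4]–[6]. For structured supports and piecewise constant signals, complexity penalties yield risk bounds up to constant factors [7], [8]. In particular, Fan and Guan [8] penalize the jumps of the signal itself, whose number is proportional to the area when the amplitudes are arbitrary. For learned groups, Kuroda and Kitahara [9] introduced the optimally partitioned $\ell_2/\ell_1$ penalty underlying AAG, together with a convex relaxation, and an $\ell_0$-constrained version appears in [10]. The closest analysis is [11], which gives deterministic conditions for the convex relaxation to select a desired partition. We know of no worst-case risk analysis for these penalties.

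Two questions thus remain. How large must the jump budget be? And how much does the best budget gain over having no spatial groups at all? This paper answers both for the anomaly estimation step of [1]. Its contributions are as follows.

- We locate the critical budget. In each direction it equals the area plus half the directional perimeter. Below it, a textured target can use up the jumps needed to separate weaker pixels from the background.
- We compute the worst-case risk and optimize it over all tuning parameters. This gives the universal limit of three and the exact gain $3-4\sqrt\ell/(\ell+1)$, in every spatial dimension.
- We show that pricing the jumps removes this limit. For few bands, the priced model attains the minimax risk over all estimators, including its leading constant.

Section II fixes notation. Section III analyzes AAG, and Section IV the priced model. Section V discusses the results, and Section VI concludes. The proofs are in the supplementary material at the end.

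## II. Preliminaries

The pixels form the periodic grid $V=\mathbb Z_n^d$, with $N=n^d$. Images have $d=2$, and periodic differences agree with the FFT step in [1]. A tensor $\mathcal E$ assigns a tube $\mathcal E_v\in\mathbb R^b$ to each pixel. We write $\|\cdot\|$ for the Frobenius norm, $\mathcal E_A$ for the restriction to $A$ extended by zero, and $x_+=\max\{x,0\}$.

**Definition 1 (perimeter and cut).** For $u\in[d]$, $\partial_uS$ is the number of edges in direction $u$ with exactly one end in $S$. For a partition $P$, $\operatorname{cut}_u(P)$ is the number of edges in direction $u$ joining different blocks.

**Definition 2 (AAG penalty [1]).** Let $\phi(x,\vartheta)=x^2/(2\vartheta)+\vartheta/2$ for $\vartheta>0$, $\phi(0,0)=0$, and $\phi=\infty$ otherwise. Put $\varPhi(\mathcal E,\varTheta)=\sum_v\phi(\|\mathcal E_v\|,\varTheta_v)$. For $\boldsymbol\alpha\in\mathbb Z_+^d$, the AAG penalty is the minimum of $\varPhi(\mathcal E,\cdot)$ over
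$$\mathbb S_{\boldsymbol\alpha}=\{\varTheta:\|\nabla_u\varTheta\|_0\le\alpha_u\text{ for all }u\}.$$
We write $\underline\alpha=\min_u\alpha_u$.

**Definition 3 (anomaly class).** For positive integers $K,\ell$, let $s=K\ell^d$. The class $\mathscr C(s,\ell)$ consists of the tensors whose spatial support $S$ satisfies $|S|\le s$ and $\partial_uS\le2s/\ell$ for all $u$.

These are the area and perimeter of $K$ separate cubes of side $\ell$. Shapes, positions and spectra are otherwise unrestricted.

**Definition 4 (noise level).** Let $L=\log(N/s)$. Set $I(r)=0$ for $r\le\sqrt b$, and
$$I(r)=\tfrac12(r^2-b)-b\log(r/\sqrt b)\qquad(r\ge\sqrt b).$$
The noise level $\tau$ is the solution of $I(\tau)=L$.

Since $1\le I''\le2$ on $(\sqrt b,\infty)$, we have $\sqrt L\le\tau-\sqrt b\le\sqrt{2L}$. If $b=o(L)$, then $\tau^2\sim2L$.

In all asymptotic statements, $d$ is fixed, $s\to\infty$ and $s/N\to0$, while $b$ and $\ell$ may vary freely. Some exact formulas require
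$$b=o(L),\qquad\text{or}\qquad\ell\to\infty,\qquad\text{or}\qquad b/L\to\infty.\tag{R}$$

## III. Worst-Case Risk of Automatic Anomaly Grouping

### A. Estimation Model

We take the background as known and subtracted. The data are $\mathcal H=\mathcal E+\mathcal G$, where $\mathcal G$ has independent standard Gaussian entries. Up to scaling, the noisy model of [1] becomes
$$(\hat{\mathcal E},\hat\varTheta)\in\mathop{\arg\min}_{\mathcal X,\ \varTheta\in\mathbb S_{\boldsymbol\alpha}}\ \tfrac12\|\mathcal X-\mathcal H\|^2+\gamma\varPhi(\mathcal X,\varTheta),\qquad\gamma>0.\tag{1}$$
Any measurable choice of global minimizer is allowed. Define
$$R(\gamma,\boldsymbol\alpha)=\sup_{\mathcal E\in\mathscr C(s,\ell)}\mathbb E\|\hat{\mathcal E}-\mathcal E\|^2,\qquad R_{\rm AAG}=\inf_{\gamma,\boldsymbol\alpha}R(\gamma,\boldsymbol\alpha).$$
If every $\alpha_u=N$, the constraint is void and (1) is the pixelwise $\ell_{2,1}$ estimator. Let $R_{\rm pix}$ be its worst-case risk, optimized over $\gamma$. We call $R_{\rm pix}/R_{\rm AAG}$ the *gain*.

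### B. The Critical Budget

A budget of $2s/\ell$ suffices to outline any support in the class. Isolating each of its pixels requires cutting all edges that touch it. In direction $u$, their number is
$$|S|+\tfrac12\partial_uS\le\alpha^*:=s+s/\ell.\tag{2}$$
This larger budget turns out to be necessary.

**Theorem 1.** Suppose that $N\ge32^ds$ and $\underline\alpha=\alpha^*-q$ with $q\ge1$. Then, for every $\gamma>0$,
$$R(\gamma,\boldsymbol\alpha)\ge\frac{qb}{64}\Big(\frac Ns\Big)^{1/d}.$$

**Remark 1.** For images, falling short of $\alpha^*$ by a fixed fraction costs at least a constant times $b\sqrt{sN}$. The pixelwise risk is only of order $s(b+L)$. In the example behind the theorem, bright pixels consume the budget, and $\hat\varTheta$ gives weaker anomalous pixels the same score as long strips of background.

### C. Exact Risk and Optimal Gain

Put $\gamma_0=\sqrt b+2L^{1/4}$ and
$$\varrho(\gamma,\kappa)=\Big(\sqrt{b+\gamma^2}+\frac{\tau-\gamma}{\sqrt\ell}\Big)^2+\frac\kappa2(\tau-\gamma)^2.\tag{3}$$

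**Theorem 2.** Let $\gamma\in[\gamma_0,\tau]$ and $\alpha^*\le\underline\alpha=O(s)$. Then
$$R(\gamma,\boldsymbol\alpha)\le s\varrho(\gamma,\underline\alpha/s)+o(s\tau^2),$$
and equality holds under (R).

**Remark 2.** The quantity $b+\gamma^2$ is the variance and shrinkage bias of a bright pixel. The term $(\tau-\gamma)/\sqrt\ell$ accounts for targets that are missed because noise peaks compete for their jumps. The last term counts false alarms, since two spare jumps in each direction isolate one noise peak.

**Theorem 3.** The optimally tuned risks satisfy the following.

1. For arbitrary $b$ and $\ell$, we have $R_{\rm pix}\sim s(b+\tau^2)$ and $R_{\rm AAG}\ge(1-o(1))s(b+\tau^2/3)$. Hence
$$1\le R_{\rm pix}/R_{\rm AAG}\le3+o(1).$$
2. Under (R), the budgets $\alpha_u=\alpha^*$ are asymptotically optimal, and
$$R_{\rm AAG}\sim s\min_{\sqrt b\le\gamma\le\tau}\varrho(\gamma,1+1/\ell).$$
3. If $b=o(L)$, then
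$$\frac{R_{\rm pix}}{R_{\rm AAG}}=3-\frac{4\sqrt\ell}{\ell+1}+o(1),$$
and this gain is attained at $\gamma=\tau(\ell-2\sqrt\ell+3)/(3\ell-4\sqrt\ell+3)$.

**Remark 3.** The constant three has a short explanation. Textured targets force a budget of about $s$. A large flat target leaves almost all of it unused, and the estimator then isolates $s/2$ noise peaks. Bias and false alarms cost $s\gamma^2+\frac s2(\tau-\gamma)^2$, whose minimum is $s\tau^2/3$.

**Remark 4.** For $\ell\to\infty$, part 2 covers every number of bands:
$$\frac{R_{\rm AAG}}s\sim\begin{cases}b+\tau^2/3,&\tau\ge3\sqrt b,\\2b+(\tau-\sqrt b)^2/2,&\tau<3\sqrt b.\end{cases}$$
If $b/L\to\infty$, the gain tends to one for every $\ell$.

## IV. A Priced Grouping Model

In (1), the estimator has no reason to leave a jump unused. We therefore charge for each jump, as in the Potts penalty of [8], but apply the charge to the latent map:
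$$\min_{\mathcal X,\varTheta}\ \tfrac12\|\mathcal X-\mathcal H\|^2+\gamma\varPhi(\mathcal X,\varTheta)+\frac\mu2\sum_u\|\nabla_u\varTheta\|_0.\tag{4}$$
In the splitting scheme of [1], this replaces the projections onto $\ell_0$-balls by hard thresholding.

**Theorem 4.** Take $\gamma=\gamma_0$ and $2d\mu=(\tau-\gamma_0)^2+9L^{3/4}$. Let $R_{\rm price}$ be the worst-case risk of (4) over $\mathscr C(s,\ell)$. Then
$$R_{\rm price}\le s\Big(\sqrt{2b}+\frac{\tau-\sqrt b}{\sqrt\ell}\Big)^2+o(s\tau^2).$$
If $b=o(L)$ and $\ell$ is fixed, then
$$R_{\rm price}\sim\inf_{\tilde{\mathcal E}}\sup_{\mathcal E\in\mathscr C(s,\ell)}\mathbb E\|\tilde{\mathcal E}-\mathcal E\|^2\sim\frac{2s}\ell\log\frac Ns,$$
where the infimum is over all estimators.

**Remark 5.** This tuning uses $b$ and $N/s$, but not $\ell$. A solution of (4) also solves (1) with its own jump counts as budgets, so (4) is a rule for choosing $\boldsymbol\alpha$ from the data. Constrained and penalized $\ell_0$ problems are known to be inequivalent [12]. Here the limiting ratio of their best worst-case risks is at least $\ell/3$.

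## V. Discussions

Table I evaluates the formulas of Theorems 3 and 4.

**Table I.** Limiting gains over the pixelwise penalty for $b=o(L)$.

| Target side $\ell$ | 1 | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|
| Best budget, model (1) | 1 | 1.11 | 1.40 | 1.80 | 2.23 | 2.60 |
| Priced jumps, model (4) | 1 | 2 | 4 | 9 | 25 | 100 |

The results concern global minimizers, a known background and worst-case squared error. They do not conflict with [1], which measures detection accuracy of computed solutions on particular scenes. The error terms decay slowly in $L$, so the table is not a numerical prediction for small images. When $b\asymp L$ and $\ell$ is bounded, we obtain upper and lower bounds, including the limit of three, but not the exact constant.

## VI. Conclusions

AAG needs a jump budget proportional to the anomaly area, and on flat targets it spends that budget on noise. This limits its worst-case gain over the pixelwise penalty to three, and to exactly $3-4\sqrt\ell/(\ell+1)$ for few bands. In the latter regime, the same latent grouping map becomes asymptotically minimax once its jumps are priced.

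## Supplementary Material

Except in Theorem 1, we assume that $L$ is large. Error terms are uniform over the anomaly class and the stated ranges of $\gamma$. Put $\eta=L^{-1/4}$, and fix a unit vector $\boldsymbol e\in\mathbb R^b$.

The proofs use several standard devices: counting connected sets, the subgradient bound for proximal denoising [13], signals of diverging amplitude [5], and the independent-blocks spike prior [6].

### A. Reduction to Partitions

For a partition $P$ of $\Omega\subseteq V$, let $\|\mathcal X\|_P=\sum_{B\in P}\sqrt{|B|}\|\mathcal X_B\|$. Define
$$(\mathsf T_P\mathcal H)_B=\Big(1-\frac{\gamma\sqrt{|B|}}{\|\mathcal H_B\|}\Big)_+\mathcal H_B,\qquad W(P)=\|\mathsf T_P\mathcal H\|^2=\sum_{B\in P}\big(\|\mathcal H_B\|-\gamma\sqrt{|B|}\big)_+^2,$$
with $\mathsf T_P\mathcal H=0$ outside $\Omega$. Among tensors supported in $\Omega$, the function
$$J_P(\mathcal X)=\|\mathcal X\|^2-2\langle\mathcal X,\mathcal H\rangle+2\gamma\|\mathcal X\|_P$$
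has minimum $-W(P)$, attained at $\mathsf T_P\mathcal H$. By strong convexity,
$$J_P(\mathcal X)\ge-W(P)+\|\mathcal X-\mathsf T_P\mathcal H\|^2.\tag{5}$$
By Cauchy–Schwarz, refining $P$ cannot increase $\|\cdot\|_P$, and so cannot decrease $W$.

Let $P$ partition $V$. Over maps constant on its blocks, $\varPhi(\mathcal X,\cdot)$ has minimum $\|\mathcal X\|_P$, attained at the values $\|\mathcal X_B\|/\sqrt{|B|}$. Such a map has at most $\operatorname{cut}_u(P)$ jumps in direction $u$. Equality holds when $P$ consists of the connected components of its level sets.

Let $\hat P$ be this partition for $\hat\varTheta$. It follows that $\hat{\mathcal E}=\mathsf T_{\hat P}\mathcal H$ in both models. In (1), $\hat P$ maximizes $W$ among the *feasible* partitions, those with $\operatorname{cut}_u\le\alpha_u$ for all $u$. In (4), it maximizes $W-\mu\sum_u\operatorname{cut}_u$.

Let $S$ be the support of $\mathcal E$. Call a connected component of $\{\hat\varTheta>0\}$ *false* if it misses $S$ and has fewer than $n$ pixels. Let $j$ be the number of false components, and $F$ the squared norm of $\hat{\mathcal E}$ on their union. Let $A$ be the union of the other components. Then
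$$\|\hat{\mathcal E}\|^2=\|\hat{\mathcal E}_A\|^2+F,\qquad\|\hat{\mathcal E}-\mathcal E\|^2=\|\hat{\mathcal E}_A-\mathcal E\|^2+F.\tag{6}$$

Each component is a union of blocks with $\|\mathcal H_B\|>\gamma\sqrt{|B|}$. Its boundary edges are cut, and different components have disjoint sets of boundary edges. A false component contains no full grid line, so it has at least two boundary edges in each direction. If $c_u$ counts the cut edges in direction $u$ with both ends in $S$, then
$$c_u+2j\le\operatorname{cut}_u(\hat P).\tag{7}$$

### B. Noise Estimates

Put $X(D)=\sum_{v\in D}I(\|\mathcal G_v\|)$. The chi-square Chernoff bound gives $\mathbb P(I(\|\mathcal G_v\|)>x)\le e^{-x}$. Since $r\le\sqrt b+\sqrt{2I(r)}$, for $\gamma\ge\sqrt b$ we have
$$\|\mathcal G_D\|\le\sqrt{b|D|}+\sqrt{2X(D)},\qquad\sum_{v\in D}(\|\mathcal G_v\|-\gamma)_+^2\le2X(D).\tag{8}$$

For $\gamma\in[\sqrt b,\tau]$, define $f$ by $f(I(r))=(r-\gamma)_+^2$. Then $f(0)=0$, and
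$$f'(I(r))=2\cdot\frac r{r+\sqrt b}\cdot\frac{(r-\gamma)_+}{r-\sqrt b}\qquad(r>\sqrt b)$$
is nondecreasing and at most $2$. Thus $f$ is convex and superadditive, and
$$\sum_{v\in D}(\|\mathcal G_v\|-\gamma)_+^2\le f(X(D))\le(\tau-\gamma)^2+2(X(D)-L)_+.\tag{9}$$

**Lemma 1.** Let $\gamma\in[\gamma_0,\tau]$. There are nonnegative random variables $\Xi$ and $\xi_D$, indexed by connected sets $D$, with $\sum_D\xi_D\le\Xi$ and $\mathbb E\Xi\le3s$, such that
$$(1-\eta)X(A)\le|A|/\eta+\Xi,\tag{10}$$
and every false component $D$ satisfies
$$\|\hat{\mathcal E}_D\|^2\le(\tau-\gamma)^2+8\eta L+4\xi_D.\tag{11}$$

*Proof.* Let $Z_D=(1-\eta)X(D)-|D|/\eta$. Then
$$\mathbb Ee^{Z_D}\le(\eta^{-1}e^{-1/\eta})^{|D|}\le(8d^2)^{-|D|}.$$
At most $(2d)^{2m}$ connected sets of size $m$ contain a given pixel, because each is traced by a walk around a spanning tree. The sum of $\mathbb Ee^{Z_D}$ over these sets is therefore at most $2^{-m}$.

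Set $\xi_D=(Z_D-L)_+$ and, summing over connected sets,
$$\Xi=\sum_D\xi_D+\sum_{D\cap S\ne\emptyset\text{ or }|D|\ge n}(Z_D)_+.$$
As $x_+\le e^x$, we get $\mathbb E\Xi\le Ne^{-L}+s+N2^{1-n}\le3s$. Summing $Z_D$ over the components of $A$ gives (10).

A false component has $\|\mathcal G_D\|\ge\gamma\sqrt{|D|}$, so (8) gives $X(D)\ge2|D|/\eta^2$. Hence $Z_D\ge(1-2\eta)X(D)$, and $X(D)\le(1+4\eta)L+2\xi_D$. Refining $D$ into singletons and applying (9) proves (11). ∎

**Lemma 2.** Fix $C>0$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta=o(\tau)$ such that, for every $\gamma>0$ and integer $0\le m\le Cs$, the $m$ largest noise tubes outside $S$ satisfy
$$\sum(\|\mathcal G_v\|-\gamma)_+^2\ge m\big((\tau-\gamma)_+^2-2\tau\zeta\big).$$

We call these pixels *peaks*. Isolating a peak adds at most two cut edges in each direction.

*Proof.* Let $r_*$ be the $\lceil Cs\rceil$th largest tube norm outside $S$, and set $\zeta=(\tau-r_*)_+$. The inequality is then immediate.

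For $r\ge\sqrt b$, the density of $\|\mathcal G_v\|$ is $\psi(r)=\psi(\sqrt b)(\sqrt b/r)e^{-I(r)}$. By Stirling's formula, $\psi(\sqrt b)$ exceeds an absolute positive constant. Fix $\delta\in(0,1)$ and put $t=\tau-\delta(\tau-\sqrt b)$. Convexity gives $I(t)\le(1-\delta)L$, and $t/\sqrt b\le1+\sqrt{2L}$.

The number of norms in $[t-1,t]$ outside $S$ is thus binomial, with mean at least a constant times $se^{\delta L}/\sqrt L$. By Chebyshev's inequality, $\zeta\le\delta\tau+1$ with probability tending to one. Since $\zeta\le\tau$ and $\delta$ is arbitrary, the claim follows. ∎

### C. Upper Bounds

Fix a partition $P$ of $S$, and set $\mathcal V_B=\sqrt{|B|}\mathcal E_B/\|\mathcal E_B\|$. The proximal map $\mathsf T_P$ is nonexpansive and sends $\mathcal E+\gamma\mathcal V$ to $\mathcal E$. Therefore
$$\mathbb E\|\mathsf T_P\mathcal H-\mathcal E\|^2\le\mathbb E\|\mathcal G_S-\gamma\mathcal V\|^2\le s(b+\gamma^2).\tag{12}$$

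Let $Q$ be the partition of $S$ into the connected components of the sets $B\cap S$, $B\in\hat P$. It cuts exactly $c_u$ edges in direction $u$. Put $\Gamma=(W(Q)-\|\hat{\mathcal E}_A\|^2)_+$.

**Lemma 3.** In either model, if $\gamma\in[\gamma_0,\tau]$ and $\mathbb E\Gamma=O(s\tau^2)$, then
$$\mathbb E\|\hat{\mathcal E}-\mathcal E\|^2\le\Big(\sqrt{s(b+\gamma^2)}+\sqrt{\mathbb E\Gamma}\Big)^2+\mathbb EF+o(s\tau^2).$$

*Proof.* Extend $Q$ to a partition $Q^+$ of $A\cup S$ by singletons. Write $\mathcal T=\mathsf T_{Q^+}\mathcal H$ and $X=X(A)$. On $A$, the partition $Q^+$ refines $\hat P$, so $J_{Q^+}(\hat{\mathcal E}_A)\le-\|\hat{\mathcal E}_A\|^2$. By (8) and (5),
$$\|\mathcal T_{A\setminus S}\|^2\le2X,\qquad\|\hat{\mathcal E}_A-\mathcal T\|^2\le\Gamma+2X.\tag{13}$$

We first show that $X$ is negligible. The residual $\mathcal H-\hat{\mathcal E}$ has norm exactly $\gamma\sqrt{|A|}$ on $A$. The residual $\mathcal H-\mathcal T$ has norm at most $\gamma\sqrt s$ on $S$, and at most $\|\mathcal G_A\|$ on $A\setminus S$. By (8) and (13),
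$$(\gamma-\sqrt b)\sqrt{|A|}\le\gamma\sqrt s+\sqrt{2X}+\sqrt{\Gamma+2X}.$$
Since $\gamma-\sqrt b\ge2/\eta$, this gives $|A|\le\frac34\eta^2(\gamma^2s+\Gamma+4X)$. Substituting into (10), with $\eta\le1/8$, yields
$$X\le\tfrac32\eta(\gamma^2s+\Gamma)+2\Xi.$$
Hence $\mathbb EX=o(s\tau^2)$.

There are at most $2^{ds}$ partitions of $S$ into connected blocks. For each of them, $\|\mathsf T_P\mathcal H-\mathcal E\|$ is a 1-Lipschitz function of $\mathcal G$. By Gaussian concentration, it exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A union bound and (12) give
$$\big(\mathbb E\|\mathcal T_S-\mathcal E\|^2\big)^{1/2}\le\sqrt{s(b+\gamma^2)}+O(\sqrt s).$$
Finally, (13) gives $\|\hat{\mathcal E}_A-\mathcal E\|\le\|\mathcal T_S-\mathcal E\|+\sqrt\Gamma+2\sqrt{2X}$. Minkowski's inequality and (6) finish the proof. ∎

**Proof of the upper bound in Theorem 2.** By (7), $j\le\underline\alpha/2$. Thus (11) gives
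$$\mathbb EF\le\tfrac12\underline\alpha(\tau-\gamma)^2+o(s\tau^2).$$
Let $j'=(j-s/\ell)_+$. Form a partition from the blocks of $Q$, the $j'$ largest peaks as singletons, and one remaining block. If $j'=0$, it is feasible by (2). Otherwise its cut in direction $u$ is at most $c_u+2s/\ell+2j'=c_u+2j$, so it is feasible by (7).

Optimality of $\hat P$ and Lemma 2 give
$$\|\hat{\mathcal E}_A\|^2+F\ge W(Q)+j'\big((\tau-\gamma)^2-2\tau\zeta\big).$$
Using (11) and $j-j'\le s/\ell$, we obtain $\mathbb E\Gamma\le(s/\ell)(\tau-\gamma)^2+o(s\tau^2)$. Now apply Lemma 3. ∎

**Proof of the upper bound in Theorem 4.** Setting $\hat{\mathcal E}$ and $\hat\varTheta$ to zero on a false component $D$ removes at least $2d$ jumps. It increases the rest of the objective by $\|\hat{\mathcal E}_D\|^2/2$. Hence $\|\hat{\mathcal E}_D\|^2\ge2d\mu$, and (11) forces $4\xi_D\ge\eta L$. Using (11) again,
$$\|\hat{\mathcal E}_D\|^2\le10L+4\xi_D\le44\xi_D/\eta.$$
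Thus $\mathbb EF=O(s/\eta)=o(s\tau^2)$.

The partition $Q\cup\{V\setminus S\}$ has cuts at most $c_u+2s/\ell$. Comparing it with $\hat P$ gives $\Gamma\le F+2d\mu s/\ell$. Lemma 3 and $\gamma_0=\sqrt b+o(\tau)$ complete the proof. ∎

### D. Proof of Theorem 1

**Lemma 4.** Fix all parameters of (1) and two tensors $\mathcal U,\mathcal Z$, and let $\mathcal H=M\mathcal U+\mathcal Z$. Suppose that $\|\mathcal U_v\|$ is constant on each block of some feasible partition. Then, for all large $M$, it is constant on each block of $\hat P$.

*Proof.* For $x,c\ge0$, we have $2cx-c^2\le x^2-(x-c)_+^2\le2cx$. Hence
$$\|\mathcal H\|^2-W(P)=2\gamma M\|\mathcal U\|_P+O(1)\qquad(M\to\infty).$$
Moreover, $\|\mathcal U\|_P\ge\sum_v\|\mathcal U_v\|$, with equality exactly when the tube norms are constant on each block. There are finitely many partitions, so the claim follows. ∎

**Separated cubes.** Let $p=\lceil K^{1/d}\rceil\le2K^{1/d}$. Let $S_\circ$ consist of $K$ cubes of side $\ell$, based at distinct points of $\lfloor n/p\rfloor\{0,\dots,p-1\}^d$. In each direction, $S_\circ$ splits into $s/\ell$ *segments* of $\ell$ pixels. Continue each segment at both ends by a *ray* of
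$$h=\Big\lfloor\frac{\lfloor n/p\rfloor-\ell}2\Big\rfloor\ge\frac\ell8\Big(\frac Ns\Big)^{1/d}\ge4$$
pixels. These inequalities use $N\ge32^ds$. In a fixed direction, all segments and rays are disjoint.

**Proof of Theorem 1.** Enumerate $S_\circ$ as $v_1,\dots,v_s$, cube by cube and lexicographically within each cube. Let $\nu_u(t)$ count the edges in direction $u$ touching $\{v_1,\dots,v_t\}$. Then $\nu_u(s)=\alpha^*$, and each increment of $\nu_u$ is at most two.

Take the largest $t$ with $\nu_u(t)\le\alpha_u$ for all $u$. Call $v_{t+1},\dots,v_s$ *weak*. There are at least $q/2$ weak pixels. Choose $u$ with $\nu_u(t+1)>\alpha_u$, and put $\sigma=\alpha_u-\nu_u(t)\in\{0,1\}$.

In direction $u$, the number $m$ of segments containing a weak pixel is at least $q/(2\ell)$. The last pixel of each such segment is weak. If $\sigma=1$, then $v_{t+1}$ adds two edges, so it is the first pixel of its segment. We can therefore fix $m+\sigma$ rays in direction $u$ that are attached to weak pixels.

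Set $\mathcal E_{v_i}=iM\boldsymbol e$ for $i\le t$, set $\mathcal E_v=M'\boldsymbol e$ at weak pixels, and set $\mathcal E=0$ elsewhere. Fix $M'$ and the noise. By Lemma 4, the pixels $v_1,\dots,v_t$ are singleton blocks for all large $M$. At most $\sigma$ further edges in direction $u$ are cut. Hence all but at most $\sigma$ of the chosen rays lie in the same block as their weak pixel $v$.

On such a ray, $\hat{\mathcal E}=c\,\mathcal G$ with $c\ge1-\gamma\sqrt N/\|\mathcal H_v\|$. Let $M\to\infty$ and then $M'\to\infty$. By Fatou's lemma, $R(\gamma,\boldsymbol\alpha)$ is at least the expected sum of the $m$ smallest of $m+\sigma$ independent $\chi^2_{bh}$ variables.

If $\sigma=0$, this expectation is $mbh$. If $\sigma=1$, form $\lfloor(m+1)/2\rfloor\ge m/2$ disjoint pairs. The minimum of a pair has mean at least $bh-\sqrt{bh}\ge bh/2$. In both cases,
$$R(\gamma,\boldsymbol\alpha)\ge\frac{mbh}4\ge\frac{qb}{64}\Big(\frac Ns\Big)^{1/d}.\qquad∎$$

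### E. Lower Bounds for Larger Budgets

**Lemma 5 (a bright flat target).** Fix $C\ge1$. For all $\gamma>0$ and $\underline\alpha\ge s/2$,
$$R(\gamma,\boldsymbol\alpha)\ge s(b+\gamma^2)+\tfrac12\min\{\underline\alpha,Cs\}(\tau-\gamma)_+^2-o(s\tau^2),\tag{14}$$
$$R(\gamma,\boldsymbol\alpha)\ge\big(\sqrt{N-s}\,(\sqrt b-\gamma)-1\big)_+^2.\tag{15}$$

*Proof.* Pack $K$ cubes at the first $K$ points of $\ell\{0,\dots,p-1\}^d$ in lexicographic order. Every grid line meets their union $S$ in an interval or not at all. Thus $\partial_uS\le\min\{2s/\ell,2(p\ell)^{d-1}\}=o(s)$.

Put $\mathcal E=M\boldsymbol e$ on $S$, fix the noise, and let $M\to\infty$. By Lemma 4, $\hat P$ eventually refines $\{S,V\setminus S\}$. Hence $\hat{\mathcal E}_v-\mathcal E_v\to\mathcal G_v-\gamma\boldsymbol e$ on $S$. For every partition $P$ of $S$,
$$W(P)-\Big(\|\mathcal H_S\|^2-2\gamma\sum_{v\in S}\langle\mathcal H_v,\boldsymbol e\rangle+\gamma^2s\Big)\to0,$$
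so splitting $S$ has no value in the limit.

Compare $\hat P$ with the feasible partition consisting of $S$, $\frac12\min\{\underline\alpha,Cs\}-o(s)$ isolated peaks, and the rest. The lower limit of $\|\hat{\mathcal E}_{V\setminus S}\|^2$ is then at least the contribution of these peaks. Fatou's lemma and Lemma 2 give (14).

Comparison with $\{S,V\setminus S\}$ instead bounds this lower limit below by $(\|\mathcal G_{V\setminus S}\|-\gamma\sqrt{N-s})_+^2$. Jensen's inequality and $\mathbb E\chi_k\ge\sqrt k-1$ give (15). ∎

**Lemma 6 (hidden cubes).** Let $b=o(L)$, let $\ell$ be fixed, and suppose that $\underline\alpha=O(s)$ and $\gamma/\tau\to g\in(0,1)$. Then
$$R(\gamma,\boldsymbol\alpha)\ge s\varrho(\gamma,\underline\alpha/s)-o(sL).$$

*Proof.* Fix $\delta\in(0,1)$. Put $\mathcal E=a\boldsymbol e$ on $S=S_\circ$, where $a=\gamma+(1-\delta)(\tau-\gamma)/\sqrt\ell\le\tau$. From $\gamma\sqrt{|A|}\le\|\mathcal H_A\|$, (8) and (10),
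$$(\gamma-\sqrt b)^2|A|\le2\tau^2s+4X(A)\le2\tau^2s+8|A|/\eta+8\Xi.$$
Here $(\gamma-\sqrt b)^2\asymp L$, so $\mathbb E|A|=O(s)$. Then (10) and (8) give $\mathbb E\|\mathcal G_A\|^2=o(sL)$.

Let $m=|A\cap S|$. Refining into singletons gives $\|\hat{\mathcal E}_A\|\le\sqrt m(a-\gamma)+\|\mathcal G_A\|$, whence
$$\mathbb E\|\hat{\mathcal E}_A\|^2\le(1-\delta)^2\frac{\mathbb Em}\ell(\tau-\gamma)^2+o(sL).\tag{16}$$

Take a direction with budget $\underline\alpha$. At least $m/\ell$ of its segments meet $A$, and at most $|A|/h$ of them have a ray contained in $A$. Each of the others, together with its rays, contains two boundary edges of $A$. Therefore $j\le\underline\alpha/2-m/\ell+|A|/h$. Since $h\to\infty$, (11) gives
$$\mathbb EF\le\Big(\frac{\underline\alpha}2-\frac{\mathbb Em}\ell\Big)(\tau-\gamma)^2+o(sL).\tag{17}$$
On the other hand, isolating $\lfloor\underline\alpha/2\rfloor$ peaks is feasible, so
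$$\mathbb E\|\hat{\mathcal E}\|^2\ge\tfrac12\underline\alpha(\tau-\gamma)^2-o(sL).\tag{18}$$

By (6), the bounds (16)–(18) force $\mathbb Em=o(s)$. Since $|\langle\hat{\mathcal E},\mathcal E\rangle|\le a\sqrt m\|\hat{\mathcal E}_A\|$, this inner product has expectation $o(sL)$. The risk is therefore at least
$$sa^2+\tfrac12\underline\alpha(\tau-\gamma)^2-o(sL).$$
Let $\delta\to0$. ∎

**Lemma 7 (scattered pixels).** Fix $\ell$ and $\delta\in(0,1)$. There is a prior on $\mathscr C(s,\ell)$ under which every estimator satisfies
$$\mathbb E\|\tilde{\mathcal E}-\mathcal E\|^2\ge(1-\delta)^2\frac{2sL}\ell+\Big(\big(\mathbb E\|\tilde{\mathcal E}\|^2\big)^{1/2}-o(\sqrt{sL})\Big)_+^2-o(sL).$$

*Proof.* Take $s/\ell$ disjoint sets of $\lfloor N/s\rfloor$ pixels. Independently in each set, give a uniformly chosen pixel $v^*$ the tube $a\boldsymbol e$, with $a=(1-\delta)\sqrt{2L}$. The resulting tensor belongs to the class.

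Within a set, the posterior probabilities are $\pi_v\propto e^{ay_v}$, where $y_v=\langle\mathcal H_v,\boldsymbol e\rangle$. We have $y_{v^*}=a+O_P(1)$, whereas the largest other $y_v$ is $(1+o_P(1))\sqrt{2L}$. Hence $\mathbb E\sum_v\pi_v^2=\mathbb E\pi_{v^*}\to0$.

The posterior mean $\bar{\mathcal E}$ thus satisfies $\mathbb E\|\bar{\mathcal E}\|^2=o(sL)$. The claim follows from Minkowski's inequality and the identity
$$\mathbb E\|\tilde{\mathcal E}-\mathcal E\|^2=\mathbb E\|\tilde{\mathcal E}-\bar{\mathcal E}\|^2+sa^2/\ell-\mathbb E\|\bar{\mathcal E}\|^2.\qquad∎$$

### F. Completion of the Proofs

**Proof of Theorem 4.** The upper bound was proved in Section C. For $b=o(L)$ and fixed $\ell$, it equals $(1+o(1))2sL/\ell$. Lemma 7, with $\delta\to0$, gives the matching lower bound for all estimators. ∎

**Proof of Theorem 2.** We prove the lower bound on a wider range. Assume (R), $s/2\le\underline\alpha=O(s)$ and $\sqrt b-o(\tau)\le\gamma\le\tau$. We claim that
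$$R(\gamma,\boldsymbol\alpha)\ge s\varrho(\gamma,\underline\alpha/s)-o(s\tau^2).\tag{19}$$
It suffices to argue along subsequences. If $(\tau-\gamma)/\sqrt\ell=o(\tau)$, then (19) follows from (14). This covers $\ell\to\infty$, $b/L\to\infty$ and $\gamma/\tau\to1$.

In the remaining case, $b=o(L)$, $\ell$ is fixed and $\gamma/\tau\to g\in[0,1)$. If $g>0$, apply Lemma 6. If $g=0$, note that (18) uses only Lemma 2, and so holds for every signal in the class. Lemma 7 with $\delta\to0$ then gives
$$R(\gamma,\boldsymbol\alpha)\ge(s/\ell+\underline\alpha/2)\tau^2-o(s\tau^2),$$
which is (19). ∎

**Proof of Theorem 3.** Consider the pixelwise estimator with $\gamma=\tau$. By (12), its expected error on $S$ is at most $s(b+\tau^2)$. By (9) for singletons, its expected error outside $S$ is at most $2Ne^{-L}=2s$. Conversely,
$$\min_{\gamma}\Big\{\gamma^2+\frac C2(\tau-\gamma)_+^2\Big\}=\frac C{C+2}\tau^2.\tag{20}$$
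Letting $C\to\infty$ in (14) shows that
$$R(\gamma,\boldsymbol\alpha)\ge s(b+\tau^2)-o(s\tau^2)\quad\text{if }\underline\alpha/s\to\infty.\tag{21}$$
Thus $R_{\rm pix}\sim s(b+\tau^2)$.

Now choose parameters with $R(\gamma,\boldsymbol\alpha)\le R_{\rm AAG}+1=O(s\tau^2)$. Since $\tau^2/b=O(L)$, Theorem 1 gives
$$\underline\alpha\ge\alpha^*-O(sLe^{-L/d})=\alpha^*-o(s).$$
Part 1 follows from (14) and (20) with $C=1$.

For part 2, (15) gives $\gamma\ge\sqrt b-o(\tau)$. Pass to a subsequence. If $\gamma>\tau$ or $\underline\alpha/s\to\infty$, then (14) or (21) bounds the risk below by $s\varrho(\tau,1+1/\ell)-o(s\tau^2)$. Otherwise (19) applies, and $\varrho$ is nondecreasing in $\kappa$. This proves the lower bound.

For the upper bound, apply Theorem 2 with $\alpha_u=\alpha^*$ and the minimizing $\gamma$, raised to $\gamma_0$ if necessary. This changes $\gamma$ by $o(\tau)$. As $\varrho(\gamma,1+1/\ell)\ge\tau^2/3$, all error terms are of lower order.

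For part 3, write $\gamma=(1-x)\tau$, $c=1-\ell^{-1/2}$ and $k=(\ell+1)/(2\ell)$. When $b=o(L)$,
$$\varrho(\gamma,1+1/\ell)/\tau^2=(1-cx)^2+kx^2+o(1).$$
The quadratic has minimum $k/(k+c^2)$, attained at $x=c/(k+c^2)\in[0,1)$. This gives the stated value of $\gamma$. Up to $o(1)$, the gain is
$$1+\frac{c^2}k=3-\frac{4\sqrt\ell}{\ell+1}.\qquad∎$$
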